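# Minimax rates for logistic regression with heteroscedastic Student measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ estimators have been proposed for regression on a covariate observed as $W=X+\sigma(X)U$, where $U$ has a known density of arbitrary form. We determine how far this guarantee can be carried in logistic regression with a bounded covariate, slope $\beta_1\neq0$, and Student errors with $\nu>2$ degrees of freedom. Let $\kappa=|\beta_1|\sqrt{\nu-2}\,\min\sigma/(2\pi)$. For a dense family of infinitely differentiable functions $\sigma$ and any fixed number of replicates, the local minimax error is at least $n^{-1/2}(\ln n)^\kappa$, up to a power of $\ln\ln n$, even when $\sigma$ is known. An estimator using two replicates attains this rate, again up to a power of $\ln\ln n$, whenever $\sigma$ is positive and Lipschitz and the covariate density is bounded away from zero. To restore the root-$n$ rate uniformly over such a class, order $\ln\ln n$ replicates per subject are necessary and sufficient.

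*Keywords:* Efficient score; Heteroscedasticity; Measurement error; Minimax rate; Replication

## 1. Introduction

The precision of a measurement often depends on the quantity being measured, and measurement errors often have heavier tails than the normal distribution. Each feature has been studied in regression with an error-prone covariate. In this article, we show that together they change the attainable rate of convergence in logistic regression, and we identify the new rate.

For homoscedastic errors, Stefanski and Carroll [12] derived conditional scores under normality, and Tsiatis and Ma [13] constructed locally efficient estimators from a working covariate density. Butucea and Taupin [1] showed that a well-chosen weight function can give the root-$n$ rate in nonlinear regression even when the error density is very smooth. Buzas [2] and Huang and Wang [5] obtained unbiased estimating equations for logistic regression from instruments or replicates. However, these equations require exponential moments of the error. Woolsey and Huang [15] treated non-normal errors by a method that reduces the bias without, in general, removing it. For heteroscedastic errors, Sarkar et al. [11] developed a Bayesian method, and Nghiem and Potgieter [9] studied the linear model.

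The closest work is that of Li, Ma and Li [7]. They considered a general parametric regression with two replicates $W_j=X+\sigma(X)U_j$, where $\sigma$ is unknown and smooth and the density of $U_j$ is known but unrestricted. Under high-level regularity conditions, they concluded that a spline-assisted efficient score estimator is root-$n$ consistent. Whether the model itself permits this rate for a given error density was left to a case-by-case analysis.

We settle this question for logistic regression with Student errors. The efficient information of [7] is nonsingular when $\sigma$ is constant, but an arbitrarily small smooth change of $\sigma$ can reduce it to zero. The resulting loss is a power of $\ln n$ whose exponent is proportional to the slope and to the smallest error standard deviation. Knowing $\sigma$ does not reduce the exponent, and neither does any fixed number of additional replicates. The loss disappears when the number of replicates is a large enough multiple of $\ln\ln n$. We know of no published minimax lower bound for the regression coefficients in this model.

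Several of our tools are borrowed. The complex parametrization of location and scale is familiar from the Cauchy family [8]. The lower bound uses two-point testing [3] and convex duality, whose combination with complex analysis is developed by Polyanskiy and Wu [10]. Our Lemma 2 is a quantitative form of the classical fact that a nonzero bounded holomorphic function on a half-plane cannot decay exponentially along the boundary [6]. The estimator combines the symmetrized logistic equation of [2] with a weight, as in [1].

Section 2 specifies the model, Section 3 constructs the estimators, and Section 4 states the rates. All proofs are in the Appendix.

## 2. Notation and model setup

### 2.1. Model specification

Let $X$ be an unobserved covariate with density $f$ on $[0,1]$. For $\boldsymbol\beta=(\beta_0,\beta_1)^\top$, write $\varphi_{\boldsymbol\beta}(x)=(\beta_0+\beta_1x)/2$. The binary response follows the logistic model

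$$\Pr(Y=1|X)=e^{\varphi_{\boldsymbol\beta}(X)}/\{2\cosh\varphi_{\boldsymbol\beta}(X)\}.\tag{1}$$

We observe $n$ independent copies of $(Y,\mathbf W)$, where $\mathbf W=(W_1,\dots,W_m)$ and

$$W_j=X+\sigma(X)U_j.\tag{2}$$

The function $\sigma$ is positive and continuous. The $U_j$ are independent of each other and of $(X,Y)$. They have the Student distribution with known degrees of freedom $\nu>2$, scaled to variance one. For $m=2$, this is the model of [7] without error-free covariates.

Put $a=(\nu+1)/2$, $s(x)=\sqrt{\nu-2}\,\sigma(x)$ and $s_*=\min_xs(x)$. Given $X=x$, each $W_j$ has density $K\{w;x,s(x)\}$, where

$$K(w;x,s)=c_\nu s^\nu\{s^2+(w-x)^2\}^{-a}.$$

We write $\mathrm E_{x,s}$ for expectation when the $W_j$ are independent with density $K(\cdot\,;x,s)$. Define

$$\kappa(\boldsymbol\beta,\sigma)=\frac{|\beta_1|s_*}{2\pi},\qquad \ell_n=\ln\ln n.$$

The letters $c,C$ denote positive constants that may change from line to line.

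### 2.2. Information considerations

Let $\omega(x)=\exp(-\ln^2x)\sin(1/x)$, with $\omega(0)=0$. This function is infinitely differentiable on $[0,1]$. Let $\mathcal S$ be the set of positive functions of the form

$$\sigma=\text{polynomial}+\varepsilon\omega,\qquad\varepsilon\neq0.$$

For every integer $q\ge0$, the set $\mathcal S$ is dense among the positive functions in $C^q[0,1]$.

The efficient score $\mathbf S_{\rm eff}$ is the projection of the score $\mathbf S_{\boldsymbol\beta}$ onto the orthogonal complement $\Lambda^\perp$ of the nuisance tangent space. Every $h\in\Lambda^\perp$ satisfies $\mathrm E(h|X)=0$, whether $\sigma$ is known or not [7,13]. The scores that [7] builds from a working covariate density satisfy the same identity.

**Proposition 1.** *Let $f$ be positive and continuous.*

(i) *If $m=2$ and the true $\sigma$ is constant, then $\mathrm E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^\top)$ is nonsingular in the model where both functions $f$ and $\sigma$ are unknown.*

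(ii) *Let $m\ge1$ and $\beta_1\ne0$. Suppose that $\sigma\in\mathcal S$, or that $\sigma$ fails to be real analytic at infinitely many points. Then every integrable $h(Y,\mathbf W)$ with $\mathrm E(h|X)=0$ satisfies $\mathrm E(h|Y,X)=0$. In particular, $\mathbf S_{\rm eff}=\mathbf0$ even if $\sigma$ is known.*

In case (ii), a function that is conditionally unbiased at $\boldsymbol\beta$ has mean zero at every other coefficient vector as well. A useful estimating function must therefore have some bias.

## 3. Methodology

We assume that bounds $|\beta_0|,|\beta_1|\le\bar\beta$ and $1/M\le\sigma\le M$ are available, with $M>1$.

### 3.1. Estimator with two replicates

Let $S=2Y-1$. For a candidate value $\boldsymbol\beta'$, model (1) gives

$$\mathrm E\{Se^{-S\varphi_{\boldsymbol\beta'}(X)}|X\}=\frac{\sinh\{\varphi_{\boldsymbol\beta}(X)-\varphi_{\boldsymbol\beta'}(X)\}}{\cosh\varphi_{\boldsymbol\beta}(X)}.\tag{3}$$

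Hence it suffices to estimate $e^{\pm\beta_1'X/2}$ and $Xe^{\pm\beta_1'X/2}$, all multiplied by a common positive weight. We allow a bias of order $1/n$ and keep the weight as large as possible.

For $\eta\in(0,1]$, put $\zeta=x+i(s+\eta)$ and $p=\lfloor a\rfloor+5$. Define

$$\chi(\zeta)=\frac{\zeta-i}{\zeta+i},\qquad B_j(\zeta)=e^{i\zeta}(\zeta+i)^{-p}\chi(\zeta)^j,\quad j\ge0.$$

Appendix A.4 constructs explicit functions $h_{jj'}(W_1,W_2)$ such that, for all $x\in\mathbb R$ and $s>0$,

$$\mathrm E_{x,s}h_{jj'}=s^{2\nu}B_j(\zeta)\overline{B_{j'}(\zeta)}.\tag{4}$$

Let $\varrho<1$ be the maximum of $|\chi(\zeta)|$ over $x,\eta\in[0,1]$ and $s/\sqrt{\nu-2}\in[1/M,M]$. Set $N=\lceil\ln n/\ln(1/\varrho)\rceil$ and $R=\sqrt{8N}$. For real $|t|\le b$, define

$$\Phi(\zeta)=-i\zeta\ln\frac{eR}{-i\zeta},\qquad u_{t,b}(\zeta)=(\zeta+i)^{-2}\exp\left\{\frac{t\zeta}4-\frac{b\,\Phi(\zeta)}{2\pi}\right\}.$$

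Complex logarithms and powers are principal throughout.

**Algorithm**

1. Take $\eta=1/\ell_n$. Compute the first $N$ coefficients in the expansion $e^{i\zeta}u_{t,b}(\zeta)=\sum_jc_j(t,b)\chi(\zeta)^j$ about $\zeta=i$.
2. Form $h_{t,b}=\operatorname{Re}\sum_{j,j'<N}c_j(t,b)\overline{c_{j'}(t,b)}\,h_{jj'}$.
3. Form $\boldsymbol\psi(\boldsymbol\beta')=Se^{-S\beta_0'/2}(h_{t,b},\,2\partial_th_{t,b})^\top$, evaluated at $t=-S\beta_1'$ and $b=|\beta_1'|$. Let $\boldsymbol\Psi_n(\boldsymbol\beta')$ be its sample mean.
4. Let $\widehat{\boldsymbol\beta}_n$ be a measurable minimizer of $\|\boldsymbol\Psi_n\|$ over $[-\bar\beta,\bar\beta]^2$.

Neither $\sigma$ nor $f$ is estimated.

### 3.2. Estimator with a growing number of replicates

With more replicates, the slope can be divided among independent pairs of measurements. Take $k=\lceil\ell_n\rceil$, $\eta=1$ and $b=\bar\beta/k$, and construct $h_{t,b}$ as above. Let $Q$ be the Taylor polynomial of $u^{-k}$ about $C_1$ of degree $C_2k$, where the constants $C_1,C_2$ are given in Appendix A.6.

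Divide the measurements of one subject into $\lfloor m/2\rfloor$ disjoint pairs. For $|t|\le\bar\beta$, let $H_t$ be the U-statistic [4] in these pairs that estimates

$$(\mathrm E_{x,s}h_{t/k,b})^k\,Q(\mathrm E_{x,s}h_{0,b}).$$

Thus each monomial is replaced by the average of the corresponding products over distinct pairs. Define $\widetilde{\boldsymbol\beta}_n$ by Steps 3 and 4, with $H_t$ in place of $h_{t,b}$.

## 4. Asymptotic properties

The upper bounds use the first two of the following conditions, and the lower bounds use the last two.

(R1) $\boldsymbol\beta\in[-\bar\beta,\bar\beta]^2$ and $f\ge1/M$.

(R2) $1/M\le\sigma\le M$, and $\sigma$ has Lipschitz constant at most $M$.

(R3) $\sigma\in\mathcal S$.

(R4) $\beta_1\ne0$, and $f\in C^q[0,1]$ is positive, where $q\ge1$ is any fixed integer.

Let $\mathbf e_0,\mathbf e_1$ be the coordinate vectors of $\mathbb R^2$.

**Theorem 1.** *Fix $m\ge1$ and $(\boldsymbol\beta,\sigma,f)$ satisfying (R3) and (R4). Let $\kappa=\kappa(\boldsymbol\beta,\sigma)$ and*

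$$\delta_n=n^{-1/2}(\ln n)^{\kappa}\,\ell_n^{-(\nu+1)m-7\kappa-1}.$$

*For every $\rho>0$ and $j\in\{0,1\}$, there are positive densities $f_n$ with $\|f_n-f\|_{C^q}\le\rho$ such that the total variation distance between the laws of the sample under*

$$(\boldsymbol\beta,\sigma,f)\quad\text{and}\quad(\boldsymbol\beta+\delta_n\mathbf e_j,\sigma,f_n)$$

*tends to zero. Consequently, under one of these two laws, any estimator of $\beta_j$ errs by at least $\delta_n/2$ with probability at least $1/2-o(1)$. This includes estimators that use $\sigma$.*

The root-$n$ rate also fails at fixed parameter values.

**Corollary 1.** *Fix $m\ge1$ and $\sigma\in\mathcal S$. For any sequence of estimators, the pairs $(\boldsymbol\beta,f)$ at which it is root-$n$ consistent form a meagre subset of $\mathbb R^2\times\{\text{positive densities in }C^q[0,1]\}$.*

The next result shows that the exponent $\kappa$ is exact.

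**Theorem 2.** *Let $m\ge2$. There is a constant $C=C(\nu,\bar\beta,M)$ such that, for $n\ge C$ and all $(\boldsymbol\beta,\sigma,f)$ satisfying (R1) and (R2),*

$$\mathrm E\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|\le n^{-1/2}(\ln n)^{\kappa(\boldsymbol\beta,\sigma)}\,\ell_n^{C}.$$

We now let the number of replicates depend on $n$.

**Theorem 3.** (i) *Fix $(\boldsymbol\beta,\sigma,f)$ satisfying (R3) and (R4), and let $0<\epsilon<\kappa$. There is $c>0$ such that, if $1\le m\le c\ln\ln n$, the conclusions of Theorem 1 hold with $\delta_n=n^{-1/2}(\ln n)^{\kappa-\epsilon}$.*

(ii) *There is $C=C(\nu,\bar\beta,M)$ such that, if $n\ge C$ and $m\ge C\ln\ln n$, then $\mathrm E\|\widetilde{\boldsymbol\beta}_n-\boldsymbol\beta\|\le Cn^{-1/2}$ for all $(\boldsymbol\beta,\sigma,f)$ satisfying (R1) and (R2).*

**Remark 1.** For fixed $m\ge2$, the minimax risk over the class (R1)–(R2) is

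$$n^{-1/2}(\ln n)^{\bar\beta M\sqrt{\nu-2}/(2\pi)+o(1)}.$$

The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $f=1$, $\beta_1$ just below $\bar\beta$, and $\sigma=M-\varepsilon+\varepsilon\omega$ for small $\varepsilon>0$. Since $\mathcal S$ is dense, the root-$n$ rate also fails uniformly on every $C^q$ neighborhood of a homoscedastic model satisfying (R4), despite Proposition 1(i).

**Remark 2.** The parameters in (R3) and (R4) satisfy Conditions (C1) and (C2) of [7], and Conditions (C3)–(C5) there concern only the splines. Corollary 1 shows that these conditions cannot yield the conclusion of Theorem 2 of [7] for any estimator. The remaining assumptions of that theorem, which include the nondegeneracy condition (C6), are thus substantive restrictions on the model.

## 5. Discussion

The effect found here is absent for symmetric errors with a finite moment generating function. For such errors, $Se^{-S\varphi_{\boldsymbol\beta}(W_1)}(1,W_2)^\top$ has conditional mean zero whatever $\sigma$ is, by (3) and the symmetry argument of [2]. For Student errors, $\kappa$ is governed by the distance $s_*$ from the real line to the singularities of the error density. It therefore increases with $\nu$, and the limits $n\to\infty$ and $\nu\to\infty$ should not be interchanged.

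Our bounds do not determine the power of $\ln\ln n$ in the rate or the constant in the replication threshold. The estimators are designed to establish attainability, and we have not studied their finite-sample behavior.

## Appendix

### A.1. Two lemmas on holomorphic functions

**Lemma 1.** *Let $0<r\le1$ and $\varepsilon\ne0$. Let $F$ be holomorphic and bounded by one near the bidisc $|x|,|t|\le r$. Suppose $|F|\le e^{-L}$ at all points $(x,\varepsilon\omega(x))$, $x\ge0$, of this bidisc. If $L\ge L_0(r,\varepsilon)$, then $|F|\le\exp(-cL/\ln^3L)$ for $|x|,|t|\le r/8$.*

**Proof.** Let $u$ be holomorphic and bounded by one on $|x|\le r$. Suppose $|u|\le\epsilon$ at $J$ points of $[0,r/8]$ with mutual distances at least $d$, where $d\le1$. Lagrange interpolation with the Cauchy remainder gives

$$|u(x)|\le J\epsilon d^{-J}+\tfrac87(\tfrac27)^J\le J\epsilon d^{-J}+2^{-J},\qquad|x|\le r/8.\tag{A.1}$$

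Take $J=\lfloor L/(4\ln L)\rfloor$ and $t_0=|\varepsilon|\exp\{-\ln^2(5\pi J)\}$. Consider the intervals $\{x:|1/x-2\pi j|\le\pi/2\}$ for $J<j\le2J$. They lie in $[0,1/J]$ and are separated by at least $1/(25\pi J^2)\ge L^{-2}$. On each of them, $\varepsilon\omega$ takes every value in $[0,t_0]$. Applying (A.1) to $F(\cdot,t)$ gives $|F(x,t)|\le2^{1-J}$ for $|x|\le r/8$ and $t\in[0,t_0]$.

Now apply (A.1) to $F(x,\cdot)$, using $J'=\lfloor J/(4\ln^2L)\rfloor$ nodes in $[0,t_0]$ with spacing $d=t_0/J'$. Since $\ln(1/d)\le2\ln^2L$, we obtain

$$|F|\le J'2^{1-J}e^{J/2}+2^{-J'}\le2^{1-J'}.\qquad\square$$

**Lemma 2.** *Let $F_0,F_1$ be holomorphic and bounded by one on $|\operatorname{Re}\tau|<\pi/2$. Let $\lambda$ be real with $|\lambda|\le\lambda_0$, and suppose that*

$$|F_0(\tau)e^{-\lambda\sin\tau}+F_1(\tau)e^{\lambda\sin\tau}|\le e^{-L}\quad\text{for }|\tau|\le1.$$

*There is $C=C(\lambda_0)$ such that, if $L\ge C$, then $|F_y(0)|\le C(L/\ln^4L)^{-|\lambda|/\pi}$ for $y=0,1$.*

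**Proof.** By symmetry, assume $\lambda\ge0$. Call the two summands $g_0,g_1$, and put $g=g_0+g_1$. Write $\tau=\theta+it$, so that $\operatorname{Re}\sin\tau=\sin\theta\cosh t$. Let $T=\frac12\ln L-2\ln\ln L$.

We first show that $g$ is small on a long rectangle. On $\{|\theta|<\pi/2,\ |t|<T+2,\ |\tau|>1\}$, consider the harmonic function

$$v=-\ln|\tan(\tau/2)|-\frac{2\cos\theta\cosh t}{\cosh^2(T+2)}.$$

Its first term equals $\operatorname{artanh}(\cos\theta/\cosh t)$. Hence $v\le0$ on the outer boundary, $v\le1$ on $|\tau|=1$, and $v\ge\cos\theta/(2\cosh t)$ for $|t|\le T$. Also $\ln|g|\le Ce^T$ throughout. The maximum principle applied to $\ln|g|+Lv$, together with the hypothesis on $|\tau|\le1$, gives

$$\ln|g|\le Ce^T-L\cos\theta/(2\cosh t),\qquad|t|\le T.$$

Let $\mathcal R$ be the rectangle in the strip on which $\cos\theta\ge T^{-2}$ and $|t|\le T$. Since $L=e^{2T}\ln^4L$, we have $\ln|g|\le-\lambda\cosh T$ on $\mathcal R$ for large $L$. At every point, one of $|g_0|,|g_1|$ is at most $\exp(-\lambda|\sin\theta|\cosh t)$. Therefore both satisfy

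$$|g_y|\le2\exp(-\lambda|\sin\theta|\cosh t)\quad\text{on }\mathcal R.$$

Next consider

$$\begin{aligned}v_1&=\tfrac2\pi\operatorname{Re}(\tau\sin\tau+T\tanh T\cos\tau)\\&=\tfrac2\pi\{\theta\sin\theta\cosh t+\cos\theta\,(T\tanh T\cosh t-t\sinh t)\}.\end{aligned}$$

The second term in braces vanishes on the horizontal sides of $\mathcal R$. On the vertical sides it is at most $T^{-1}\cosh t$, and there $|\sin\theta|\ge2/\pi$. Thus $v_1\le(1+1/T)|\sin\theta|\cosh t$ on $\partial\mathcal R$. The maximum principle applied to $\ln|g_y|+\lambda v_1/(1+1/T)$ yields

$$\ln|F_y(0)|\le\ln2-\frac{2\lambda}{\pi}\,\frac{T\tanh T}{1+1/T}\le\ln2-\frac{2\lambda}\pi(T-2).\qquad\square$$

### A.2. Nearly unbiased estimating functions

In A.2 and A.3, constants do not depend on $m$. Put

$$\Pi(\mathbf w)=\prod_{j=1}^m(1+|w_j|)^{-2a},\qquad\|h\|_\Pi=\max_{y}\int|h(y,\mathbf w)|\Pi(\mathbf w)\,d\mathbf w.$$

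The density of $(Y,\mathbf W)$, conditional on $X$ or not, lies between $C^{-m}\Pi$ and $C^m\Pi$.

Let $\|h\|_\Pi<\infty$. On $\Omega=\{(z,z'):\operatorname{Im}z>0>\operatorname{Im}z'\}$, define

$$G_y(z,z')=\int h(y,\mathbf w)\prod_{j=1}^m\left\{(z-w_j)^{-a}(z+i)^{-a}(z'-w_j)^{-a}(z'-i)^{-a}\right\}d\mathbf w.$$

If $0<\eta\le1$ and $\operatorname{Im}z\ge\eta$, then $1+|w|\le2|z+i|+|z-w|\le(3/\eta)|z-w||z+i|$. Hence $G_y$ is holomorphic on $\Omega$, and

$$|G_y(z,z')|\le(3/\eta)^{2am}\|h\|_\Pi\quad\text{if }\operatorname{Im}z\ge\eta,\ \operatorname{Im}z'\le-\eta.\tag{A.2}$$

For $z=x+is$ and $\Theta(z)=c_\nu s^\nu|z+i|^{2a}$, we have $\mathrm E_{x,s}h(y,\mathbf W)=\Theta(z)^mG_y(z,\bar z)$.

Given $\boldsymbol\beta'$, define

$$\mathcal E(z,z')=G_0(z,z')e^{-\varphi_{\boldsymbol\beta'}((z+z')/2)}+G_1(z,z')e^{\varphi_{\boldsymbol\beta'}((z+z')/2)}.$$

The conditional mean $\bar h(x)=\mathrm E_{\boldsymbol\beta'}(h|X=x)$ is then

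$$\bar h(x)=\frac{\Theta(z)^m\mathcal E(z,\bar z)}{2\cosh\varphi_{\boldsymbol\beta'}(x)},\qquad z=x+is(x).\tag{A.3}$$

If $\sigma\in\mathcal S$, then (A.2) and Cauchy's estimates give

$$\|\bar h\|_{C^q}\le C^m\|h\|_\Pi.\tag{A.4}$$

**Lemma 3.** *Let $\sigma\in\mathcal S$ and $C_0\ge1$, and let $\boldsymbol\beta'$ lie in a fixed compact set. There is a constant $C$ with the following property. If $L\ge C$, $\|h\|_\Pi\le C_0^m$ and $\int_0^1\bar h^2\le C_0^me^{-L}$, then, for all $0<\eta\le\min(1,s_*/2)$,*

$$\max_{x\in[0,1],\,y}|\mathrm E_{x,s(x)}h(y,\mathbf W)|\le(C/\eta)^{2am}(L/\ln^7L)^{-|\beta_1'|(s_*-\eta)/(2\pi)}.$$

**Proof.** *Step 1.* By (A.4), $\bar h$ and its derivative are bounded by $C^m$, so $\|\bar h\|_\infty^3\le8C^m\int\bar h^2$. By (A.3), $|\mathcal E(z,\bar z)|\le C^me^{-L/3}$ along the curve $z=x+is(x)$.

Write $s=s_0+\varepsilon\omega$, with $s_0$ a polynomial and $\varepsilon\neq0$. The map

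$$(x,t)\mapsto\big(x+i\{s_0(x)+t\},\ x-i\{s_0(x)+t\}\big)$$

is biholomorphic and sends a small bidisc about the origin into $\Omega$. Apply Lemma 1 to the composition of $C^{-m}\mathcal E$ with this map. This gives

$$|\mathcal E|\le C^m\exp(-cL/\ln^3L)\tag{A.5}$$

on a fixed ball in $\Omega$.

The domain $\Omega$ is connected, and $\mathcal E$ has a bound of the form $C^m$ on each compact subset. Hadamard's three-circle theorem, used on complex lines through the centers of a finite chain of balls, extends (A.5) to any fixed compact subset of $\Omega$, with new constants.

*Step 2.* Fix $x\in[0,1]$ and put $s'=s(x)-\eta$. For $|\operatorname{Re}\tau|<\pi/2$, let

$$z(\tau)=x+i\eta+is'e^{-i\tau},\qquad z'(\tau)=x-i\eta-is'e^{i\tau}.$$

These points satisfy the conditions in (A.2). Moreover,

$$\{z(\tau)+z'(\tau)\}/2=x+s'\sin\tau,\qquad z(0)=\overline{z'(0)}=x+is(x).$$

For $|\tau|\le1$, they lie in a compact subset of $\Omega$ that does not depend on $x$ or $\eta$. Thus, for large $C$, the functions

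$$F_y(\tau)=(C/\eta)^{-2am}e^{(2y-1)\varphi_{\boldsymbol\beta'}(x)}G_y\{z(\tau),z'(\tau)\}$$

satisfy the hypotheses of Lemma 2, with $\lambda=\beta_1's'/2$ and with $cL/\ln^3L$ in place of $L$. Since $s'\ge s_*-\eta$, the result follows. □

### A.3. Proofs of Theorem 1, Theorem 3(i) and Corollary 1

Let $P$ be the law of one observation under $(\boldsymbol\beta,\sigma,f)$. Put $\boldsymbol\beta'=\boldsymbol\beta+\delta_n\mathbf e_j$ and $L=\ln(1/\delta_n)\asymp\ln n$.

For a density $g$, let $\mathcal Tg$ be the likelihood ratio of one observation under $(\boldsymbol\beta',\sigma,g)$ with respect to $P$. Extend $\mathcal T$ linearly to bounded functions $g$. In $L^2(P)$, we have $\langle h,\mathcal Tg\rangle=\int\bar hg$. With $\rho'=\min(\rho,\min f)/2$, set

$$d=\inf\{\|1-\mathcal T(f+g)\|_{L^2(P)}:\|g\|_{C^q}\le\rho'\}.$$

Suppose $d>0$. Projection onto a closed convex set gives a unit vector $h\in L^2(P)$ such that $\langle h,1-\mathcal T(f+g)\rangle\ge d$ for all these $g$. Both $\|h\|_\Pi$ and $A_h=\max_{x,y}|\mathrm E_{x,s(x)}h(y,\mathbf W)|$ are at most $C^m$.

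The success probabilities under $\boldsymbol\beta$ and $\boldsymbol\beta'$ differ by at most $\delta_n/4$, so $\langle h,1-\mathcal Tf\rangle\le\delta_nA_h$. By (A.4), we may choose $g=\rho'C^{-m}\bar h$. Then

$$0<d\le\delta_nA_h-\rho'C^{-m}\int\bar h^2.$$

It follows that $\int\bar h^2\le C^m\delta_n$ and $d\le\delta_nA_h$. Lemma 3 now gives

$$d\le d_n:=\delta_n(C/\eta)^{2am}(L/\ln^7L)^{-|\beta_1'|(s_*-\eta)/(2\pi)}.$$

This bound also holds if $d=0$.

For Theorem 1, take $\eta=1/\ell_n$. Since $(\ln n)^\eta=e$ and $2a=\nu+1$, we get $\sqrt n\,d_n=O(1/\ell_n)$. For Theorem 3(i), fix an admissible $\eta$ with $|\beta_1|\eta/(2\pi)\le\epsilon/3$, and then choose $c$ with $2ac\ln(C/\eta)\le\epsilon/3$. This gives $\sqrt n\,d_n\le\ell_n^C(\ln n)^{-\epsilon/3}$. In both cases, $\sqrt n\,d_n\to0$.

Choose $g$ with $\|g\|_{C^q}\le\rho'$ and $\|1-\mathcal T(f+g)\|\le2d_n$. Taking the inner product with $1$ shows that $|\int g|\le2d_n$. For large $n$, the function $f_n=(f+g)/(1+\int g)$ is a positive density with $\|f_n-f\|_{C^q}\le\rho$ and $\|1-\mathcal Tf_n\|\le8d_n$. The chi-squared divergence between the two sample laws is at most $(1+64d_n^2)^n-1\to0$. This proves Theorem 1 and Theorem 3(i).

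For the corollary, let $\boldsymbol\beta_n^*$ be the estimators. For each integer $J\ge1$, let $E_J$ be the set of $(\boldsymbol\beta,f)$ such that $\Pr(\sqrt n\|\boldsymbol\beta^*_n-\boldsymbol\beta\|\le J)\ge3/4$ for all $n\ge J$. Each of these probabilities is upper semicontinuous in $(\boldsymbol\beta,f)$, so $E_J$ is closed. Every nonempty open set contains a point with $\beta_1\ne0$, and $\sqrt n\,\delta_n\to\infty$ at such a point. By Theorem 1, $E_J$ has empty interior. All points of root-$n$ consistency lie in $\bigcup_JE_J$. □

### A.4. Unbiased estimation from two replicates

Put $\mu=\nu/2$, $k_0=\lfloor a\rfloor+2$, $\bar W=(W_1+W_2)/2$ and $D=|W_1-W_2|/2$.

**Lemma 4.** *Let $0<\eta\le1$. Let $g(\xi,\alpha)$ vanish for $\alpha\le|\xi|+2$. Suppose that $\partial_\alpha^jg$ is continuous and $|\partial_\alpha^jg|\le e^{-\eta\alpha}$ for $0\le j\le k_0+1$. There is a function $h(W_1,W_2)$, linear in $g$, such that for all $x\in\mathbb R$ and $s>0$,*

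$$\mathrm E_{x,s}h=s^{2\nu}\iint g(\xi,\alpha)e^{i\xi x-\alpha s}\,d\alpha\,d\xi,\qquad|h|\le C\eta^{-C}D^{(\nu-1)/2}.$$

*Here $C$ depends only on $\nu$.*

**Proof.** We use two Bessel integrals [14, §13.2 and §13.46], whose positive constants depend only on $\mu$. For $\operatorname{Re}v>0$ and $d,P,P',r>0$,

$$\int_0^\infty e^{-vP}J_\mu(dP)P^\mu\,dP=\frac{Cd^\mu}{(v^2+d^2)^{a}},$$

$$\int_0^\infty J_\mu(Pt)J_\mu(P't)J_\mu(rt)\,t^{1-\mu}\,dt=\frac{C\Delta^{2\mu-1}}{(PP'r)^\mu}.$$

Here $\Delta$ is the area of the triangle with sides $P,P',r$, and is zero if there is no such triangle. We also use $|J_\mu(t)|+|J_{\mu+1}(t)|\le Ct^{-1/2}$.

Let $\bar w,d$ be the values of $\bar W,D$, and put $v=s-i(x-\bar w)$. Then $K(w_1;x,s)K(w_2;x,s)=c_\nu^2s^{2\nu}|v^2+d^2|^{-2a}$. By the first formula and Parseval's identity, the integral of this expression against $e^{i\xi\bar w}\,d\bar w$ is

$$Cs^{2\nu}e^{i\xi x}d^{-2\mu}\int_{P,P'>0}e^{-s(P+P')}J_\mu(dP)J_\mu(dP')(PP')^\mu\,dP,\qquad P'=P-\xi.$$

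Multiply by $d^{\mu+1}J_\mu(rd)$ and integrate over $d>0$. Fubini's theorem applies because $\mathrm E_{x,s}D^{a}<\infty$ and $\int_0^\infty t^{-\mu}|J_\mu(rt)|\,dt<\infty$. With $\alpha=P+P'$, Heron's formula reads $16\Delta^2=(\alpha^2-r^2)(r^2-\xi^2)$. Hence, for $r>|\xi|$ and a constant $C_\nu>0$,

$$\mathrm E_{x,s}\{e^{i\xi\bar W}D^{\mu+1}J_\mu(rD)\}=C_\nu s^{2\nu}e^{i\xi x}\frac{(r^2-\xi^2)^{a-1}}{r^\mu}\int_r^\infty(\alpha^2-r^2)^{a-1}e^{-\alpha s}\,d\alpha.\tag{A.6}$$

It remains to invert an Abel transform. Put $\gamma_\xi(y)=g(\xi,\sqrt y)$ and

$$\widetilde\gamma_\xi(y)=\frac1{\Gamma(k_0-a)}\int_0^y(y-t)^{k_0-a-1}\gamma_\xi^{(k_0)}(t)\,dt.$$

The beta integral gives

$$\frac1{\Gamma(a)}\int_0^y(y-t)^{a-1}\widetilde\gamma_\xi(t)\,dt=\gamma_\xi(y).\tag{A.7}$$

Let $C_\xi$ denote a quantity of the form $C\eta^{-C}(1+|\xi|)^{-2}$. Both $\gamma_\xi$ and $\widetilde\gamma_\xi$ vanish for $\sqrt y\le|\xi|+2$. For $j\le k_0+1$, the derivative $\gamma_\xi^{(j)}(y)$ is bounded by $C_\xi$ times any prescribed negative power of $y$. Split the integral defining $\widetilde\gamma_\xi$ at $y/2$, and integrate the first part by parts $k_0$ times. The same argument applies to $\widetilde\gamma_\xi'$, in which $\gamma_\xi^{(k_0+1)}$ replaces $\gamma_\xi^{(k_0)}$. We obtain

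$$|\widetilde\gamma_\xi(y)|+|\widetilde\gamma_\xi'(y)|\le C_\xi y^{-a-1}.$$

Set $\phi(\xi,r)=(r^2-\xi^2)^{1-a}\widetilde\gamma_\xi(r^2)$ for $r>|\xi|+2$, and $\phi=0$ otherwise. Since $r^2-\xi^2\ge4$ on its support, $|\phi|+|\partial_r\phi|\le C_\xi r^{-2a-1}$. Define

$$h=\frac2{C_\nu\Gamma(a)}\iint e^{i\xi\bar W}(rD)^{\mu+1}J_\mu(rD)\,\phi(\xi,r)\,dr\,d\xi.$$

The integrand is bounded by $C_\xi D^ar^{-a-1}\mathbf 1(r\ge2)$. We may therefore take expectations inside, and (A.6) and (A.7) give the stated mean.

Finally, integrate by parts in $r$, using $\partial_r\{r^{\mu+1}J_{\mu+1}(rD)\}=Dr^{\mu+1}J_\mu(rD)$. This gives

$$|h|\le CD^{\mu-1/2}\iint r^a|\partial_r\phi|\,dr\,d\xi\le C\eta^{-C}D^{(\nu-1)/2}.\qquad\square$$

We can now construct the functions in (4). For a finite complex vector $\mathbf c$, let $F_{\mathbf c}=(\zeta+i)^{-p}\sum_jc_j\chi^j$. This function is holomorphic in the closed upper half-plane and is $O(|\zeta|^{-p})$. Thus $F_{\mathbf c}(\zeta)=\int\widehat F_{\mathbf c}(P)e^{iP\zeta}dP$, with $\widehat F_{\mathbf c}(P)=0$ for $P\le0$.

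Since $\int_{\mathbb R}|\sum_jc_j\chi(t)^j|^2(1+t^2)^{-1}dt=\pi\|\mathbf c\|^2$, the Cauchy–Schwarz inequality bounds the derivatives of $\widehat F_{\mathbf c}$ of orders up to $p-2=k_0+1$ by $C\|\mathbf c\|$. Lemma 4 therefore applies, after rescaling, to

$$g(\xi,\alpha)=\tfrac12\,\widehat F_{\mathbf c}\left(\tfrac{\alpha+\xi}2-1\right)\overline{\widehat F_{\mathbf c'}\left(\tfrac{\alpha-\xi}2-1\right)}\,e^{-\eta\alpha}.$$

The resulting mean is $s^{2\nu}\sum_jc_jB_j\,\overline{\sum_{j'}c'_{j'}B_{j'}}$. Taking coordinate vectors defines $h_{jj'}$. By linearity and $\mathrm E_{x,s}D^{\nu-1}<\infty$,

$$\Big\{\mathrm E_{x,s}\Big|\sum_{j,j'}c_j\overline{c'_{j'}}h_{jj'}\Big|^2\Big\}^{1/2}\le C\eta^{-C}\|\mathbf c\|\|\mathbf c'\|,\tag{A.8}$$

uniformly for bounded $s$ and in the lengths of the vectors.

### A.5. Proof of Theorem 2

In A.5 and A.6, constants depend only on $(\nu,\bar\beta,M)$, and $n$ is large. Let $\mathcal D=\{|\zeta|\le R,\ \operatorname{Im}\zeta\ge0\}$, and recall that $R^2=8N$.

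**Lemma 5.** *Let $u$ be continuous on $\mathcal D$, holomorphic inside, and bounded by one. Let $c_j$ be the coefficients of $e^{i\zeta}u(\zeta)$ in powers of $\chi(\zeta)$. Then*

$$\sum_{j<N}|c_j|^2\le2,\qquad\Big|e^{i\zeta}u(\zeta)-\sum_{j<N}c_j\chi(\zeta)^j\Big|\le C\varrho^N\quad\text{if }|\chi(\zeta)|\le\varrho.$$

**Proof.** On the semicircle,

$$|\chi(t)|^{-2}=1+4\operatorname{Im}t/|t-i|^2\le\exp(16\operatorname{Im}t/R^2).$$

Hence $|e^{it}\chi(t)^{-j}|\le1$ on $\partial\mathcal D$ for $0\le j\le N$. By Cauchy's formula,

$$c_j=\frac1{2\pi i}\oint_{\partial\mathcal D}e^{it}u(t)\chi(t)^{-j-1}\chi'(t)\,dt.$$

The contributions of the real segment are Fourier coefficients of a function bounded by one on the unit circle, so their Euclidean norm is at most one. The semicircle contributes at most $1/R$ to each $c_j$ with $j<N$, because $|\chi'|\le2/R^2$ there. Thus $\|\mathbf c\|\le1+8^{-1/2}<\sqrt2$.

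The remainder equals

$$\frac{\chi(\zeta)^N}{2\pi i}\oint_{\partial\mathcal D}\frac{e^{it}u(t)\chi(t)^{-N}\chi'(t)}{\chi(t)-\chi(\zeta)}\,dt.$$

For large $N$, we have $|\chi|\ge(1+\varrho)/2$ on $\partial\mathcal D$ and $\oint|\chi'||dt|\le4\pi$. This gives the second bound. □

Write $\zeta=\xi+iy\in\mathcal D$, with $y>0$. Since $|\xi|\arctan(y/|\xi|)\le y$,

$$\operatorname{Re}\Phi(\zeta)=y\ln(eR/|\zeta|)+\xi\arctan(\xi/y)\ge\pi|\xi|/2.$$

Also, $\Phi$ extends continuously to $\mathcal D$, and $|\Phi(\zeta)|\le C|\zeta+i|\ln R$ there. Thus, for $|t|\le b$, the functions $u_{t,b}$, $\partial_tu_{t,b}$ and $\partial_t^2u_{t,b}$ are bounded by one on $\mathcal D$. The functions $\partial_bu_{t,b}$ and $\partial_b\partial_tu_{t,b}$ are bounded by $C\ln R$.

Let $\|\cdot\|_2$ denote the $L^2$ norm under $\mathrm E_{x,s}$. Lemma 5 and (A.8) give

$$\|\partial_t^jh_{t,b}\|_2\le C\eta^{-C}\quad(j\le2),\qquad\|\partial_b\partial_t^jh_{t,b}\|_2\le C\eta^{-C}\ln R\quad(j\le1).\tag{A.9}$$

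Since $\varrho^N\le1/n$, Lemma 5 and (4) also give

$$\mathrm E_{x,s}(h_{t,b},\,2\partial_th_{t,b})=A_b(x,s)e^{tx/2}(1,x)+O(1/n),\tag{A.10}$$

where, with $\zeta=x+i(s+\eta)$,

$$A_b(x,s)=s^{2\nu}|e^{2i\zeta}(\zeta+i)^{-p-2}|^2e^{-b\operatorname{Re}\Phi(\zeta)/\pi}\asymp(\ln n)^{-b(s+\eta)/(2\pi)}.\tag{A.11}$$

The last relation follows from $\operatorname{Re}\Phi(\zeta)=(s+\eta)\ln R+O(1)$ and $R^2\asymp\ln n$. These bounds are uniform over $x\in[0,1]$, the permitted range of $s$, $\eta\in(0,1]$ and $|t|\le b\le\bar\beta$.

Now take $\eta=1/\ell_n$. By (3) and (A.10),

$$\mathrm E\boldsymbol\psi(\boldsymbol\beta')=\mathrm E\left[A_{|\beta_1'|}\{X,s(X)\}\binom1X\frac{\sinh\{\varphi_{\boldsymbol\beta}(X)-\varphi_{\boldsymbol\beta'}(X)\}}{\cosh\varphi_{\boldsymbol\beta}(X)}\right]+O(1/n).\tag{A.12}$$

Take the inner product with $\boldsymbol\beta-\boldsymbol\beta'$ and use $u\sinh u\ge u^2$. Restrict the expectation to an interval $I\subset[0,1]$ of length $1/\ell_n$ containing a minimizer of $s$. By (R2) and (A.11), the weight on $I$ is at least $c(\ln n)^{-\kappa(\boldsymbol\beta',\sigma)}$. Since $f\ge1/M$ and $\int_I(v_0+v_1x)^2dx\ge c|I|^3(v_0^2+v_1^2)$, we obtain

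$$\|\boldsymbol\beta'-\boldsymbol\beta\|\le C\ell_n^3(\ln n)^{\kappa(\boldsymbol\beta',\sigma)}\{\|\mathrm E\boldsymbol\psi(\boldsymbol\beta')\|+1/n\}.\tag{A.13}$$

Let $Z_n=\sup_{\boldsymbol\beta'}\|\boldsymbol\Psi_n(\boldsymbol\beta')-\mathrm E\boldsymbol\psi(\boldsymbol\beta')\|$. Separate the terms with $Y=0$ from those with $Y=1$. In each part, $\beta_0'$ enters only through a bounded factor. The remaining centered average is continuous in $\beta_1'$ and continuously differentiable on either side of zero. Its supremum is at most its norm at zero plus the integral of the norm of its derivative. By (A.9), $\mathrm EZ_n^2\le\ell_n^C/n$.

By the definition of $\widehat{\boldsymbol\beta}_n$ and (A.12), the function $\|\mathrm E\boldsymbol\psi(\cdot)\|$ is at most $2Z_n+C/n$ at $\widehat{\boldsymbol\beta}_n$. Hence

$$\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|\le C\ell_n^3(\ln n)^{\kappa(\widehat{\boldsymbol\beta}_n,\sigma)}(Z_n+1/n).$$

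The exponent is bounded, so Chebyshev's inequality gives $\Pr(\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|>1/\ell_n)\le(\ln n)^C/n$. This event contributes $o(n^{-1/2})$ to the risk. On its complement, $(\ln n)^{\kappa(\widehat{\boldsymbol\beta}_n,\sigma)}\le C(\ln n)^{\kappa(\boldsymbol\beta,\sigma)}$. Taking expectations proves the theorem. □

### A.6. Proof of Theorem 3(ii)

Here $\eta=1$ and $b=\bar\beta/k$, with $k\ge\ell_n$. Write $h_t=h_{t,b}$, and let primes on $h$ denote derivatives in $t$. By (A.10) and (A.11), both $A_b$ and $\theta_0=\mathrm E_{x,s}h_0$ lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$.

Apply Cauchy's estimate to $u^{-k}$ on the circle $|u-C_1|=C_1-c_1/4$. For a sufficiently large fixed integer $C_2$, it gives

$$|u^kQ(u)-1|\le1/2\quad\text{for complex }u\text{ with }|u-C_1|\le C_1-c_1/2.\tag{A.14}$$

Thus $\widetilde A=A_b^kQ(\theta_0)$ lies in $[1/3,2]$. By (A.10),

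$$\mathrm E_{x,s}(H_t,\,2\partial_tH_t)=\widetilde A(x,s)e^{tx/2}(1,x)+O(k/n).\tag{A.15}$$

We next show that $\|\partial_t^jH_t\|_2\le C$ for $j\le2$. Let $I=\lfloor m/2\rfloor$. For a polynomial $P$ of degree at most $I$, its U-statistic is the unique symmetric function of $I$ vector arguments that is affine in each and equals $P$ on the diagonal. By uniqueness, this construction commutes with affine substitutions and with differentiation along a curve.

For each pair of measurements, form

$$\mathbf V=\big(h_0,\ k(h_{t/k}-h_0),\ h'_{t/k},\ h''_{t/k}\big).$$

By (A.9), each coordinate has $L^2$ norm at most a constant $C_3$. With $y=v_1+v_2/k$, the statistics $H_t$, $\partial_tH_t$ and $\partial_t^2H_t$ are the U-statistics in $\mathbf V$ of the polynomials

$$y^kQ(v_1),\qquad y^{k-1}v_3Q(v_1),\qquad\{(1-1/k)y^{k-2}v_3^2+y^{k-1}v_4/k\}Q(v_1).$$

Their degrees are at most $d=(C_2+1)k$. On the complex polydisc of radius $c_1/2$ about $\mathrm E_{x,s}\mathbf V$, we have $|v_1|\ge c_1/2$ and $|y/v_1|^k\le(1+C/k)^k$. By (A.14), all three polynomials are bounded there by $C$. Their Taylor coefficients of total degree $j$ about $\mathrm E_{x,s}\mathbf V$ are therefore at most $C(2/c_1)^j$ in modulus.

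The U-statistic of a centered monomial of degree $j\ge1$ is an average of $\binom Ij$ orthogonal terms, each of norm at most $C_3^j$. Its norm is thus at most $C_3^j\binom Ij^{-1/2}\le(C_3\sqrt{d/I})^j$. If $m\ge C\ell_n$ with $C$ large, then $(2C_3/c_1)\sqrt{d/I}\le1/2$ and $d\le I$. Summing over multi-indices bounds each of the three norms by $C\sum_{\boldsymbol\alpha}2^{-|\boldsymbol\alpha|}=16C$.

We now repeat the end of A.5. The bound just proved gives $\mathrm EZ_n^2\le C/n$. By (A.15), the weight is at least $1/3$ on all of $[0,1]$, so (A.13) becomes

$$\|\boldsymbol\beta'-\boldsymbol\beta\|\le C\{\|\mathrm E\boldsymbol\psi(\boldsymbol\beta')\|+k/n\}.$$

Hence $\|\widetilde{\boldsymbol\beta}_n-\boldsymbol\beta\|\le C(Z_n+k/n)$, which proves the assertion. □

### A.7. Proof of Proposition 1

(i) Let $s(x)\equiv s_0$. Choose smooth functions $g_0,g_1$ supported in $(2,3)$ such that $\lambda_j(s)=s^{2\nu}\int g_j(u)e^{-us}du$ satisfy

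$$\lambda_0(s_0)=\lambda_1'(s_0)=1,\qquad\lambda_0'(s_0)=\lambda_1(s_0)=0.$$

This is possible because the value and the derivative at $s_0$ are linearly independent functionals of $g_j$.

Let $G(x)=\int\widehat G(\xi)e^{i\xi x}d\xi$ be one of the four functions $e^{-x^2\pm\beta_1x/2}$ and $xe^{-x^2\pm\beta_1x/2}$. Since $\widehat G$ has Gaussian decay, Lemma 4 applies, after rescaling, to

$$g(\xi,\alpha)=\widehat G(\xi)e^{|\xi|s_0}\{g_0(\alpha-|\xi|)+|\xi|g_1(\alpha-|\xi|)\}.$$

It gives a square integrable statistic with mean

$$\int\widehat G(\xi)e^{i\xi x-|\xi|(s-s_0)}\{\lambda_0(s)+|\xi|\lambda_1(s)\}\,d\xi.$$

At $s=s_0$, this mean equals $G(x)$ and its derivative in $s$ is zero.

Taking real parts and combining the four statistics, we obtain $\boldsymbol\psi(Y,\mathbf W)$ with

$$\mathrm E(\boldsymbol\psi|Y,X)=Se^{-S\varphi_{\boldsymbol\beta}(X)-X^2}(1,X)^\top,$$

and this conditional mean has zero derivative in $s$. The function $\boldsymbol\psi$ is thus orthogonal to the scores for $\sigma$. By (3), it is also orthogonal to the scores for $f$. Its components therefore lie in $\Lambda^\perp$, and differentiating (3) gives

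$$\mathrm E(\boldsymbol\psi\mathbf S_{\rm eff}^\top)=\mathrm E(\boldsymbol\psi\mathbf S_{\boldsymbol\beta}^\top)=\mathrm E\left\{\frac{e^{-X^2}(1,X)^\top(1,X)}{2\cosh\varphi_{\boldsymbol\beta}(X)}\right\}.$$

This matrix is nonsingular, so $\mathrm E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^\top)$ is nonsingular.

(ii) Integrability gives $\|h\|_\Pi<\infty$. Take $\boldsymbol\beta'=\boldsymbol\beta$ in A.2. By (A.3), the holomorphic function $(x,s)\mapsto\mathcal E(x+is,x-is)$ vanishes on the graph of $s(\cdot)$. We claim that $\mathcal E\equiv0$. If $\sigma\in\mathcal S$, this follows from (A.5) by letting $L\to\infty$.

In the other case, suppose $\mathcal E\not\equiv0$ and fix $x_0\in[0,1]$. After removing a power of $x-x_0$, the Weierstrass preparation theorem shows that $s(x)$ is locally a root of a polynomial with analytic coefficients. We may take this polynomial to be square-free. Its discriminant is then nonzero in a punctured neighborhood of $x_0$, and the continuous root $s(x)$ is analytic there. By compactness, $s$ is analytic outside a finite set, contrary to the assumption.

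Now apply Step 2 of the proof of Lemma 3, with $\eta$ fixed and $L\to\infty$. Since $\beta_1\ne0$, it gives $\mathrm E_{x,s(x)}h(y,\mathbf W)=0$ for all $x$ and $y$. That is, $\mathrm E(h|Y,X)=0$.

Finally, $\mathbf S_{\boldsymbol\beta}$ is the conditional expectation, given the data, of a function of $(Y,X)$. Applying the result to the components of $\mathbf S_{\rm eff}$ gives $\mathrm E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^\top)=\mathrm E(\mathbf S_{\rm eff}\mathbf S_{\boldsymbol\beta}^\top)=\mathbf0$. □
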